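\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\large\bf
Blind separation of L\'evy-driven signals mixed by invertible causal systems,\\
with application to mean, fluctuation and synchrony codes}

\bigskip
(Claude. Autonomous unpublished manuscript)
\end{center}

\begin{abstract}
Mean firing rate, fluctuation and synchrony have been proposed as independent
carriers of information, on the evidence of a numerical independent component
analysis (ICA). A neuron population mixes its inputs nonlinearly and with
memory, whereas the classical guarantee for ICA, Comon's theorem, concerns
matrices. We prove that in continuous time Comon's criterion extends to all
causal systems which are continuous in $L^p$ ($p=0$ or $1\le p<\infty$) and have
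a continuous causal inverse. The sources are independent L\'evy processes of
full support, each passed through its own filter of this kind. Independence of
the outputs forces separation in every such system if and only if at most one
of the L\'evy processes is Gaussian. No differentiability, time invariance,
bound on the memory or auxiliary variable is needed. We apply the theorem to
the exact moments of Hasegawa's rate-code model, with $N\ge2$ neurons,
Lipschitz nonlinearities, a gain of positive slope and bounded, nondegenerate
inputs. Under the same criterion, any causal, continuously invertible decoder
with independent outputs recovers the mean, fluctuation and synchrony inputs,
up to their order and an invertible filter on each.
\end{abstract}

\section{Introduction}

A basic question about the neural code is whether one population of neurons can
transmit several messages at once. Firing rate and synchrony are modulated by
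different events in motor cortex \cite{Riehle} (for a review, see
Ref.~\cite{Salinas}), and cortical neurons also transmit signals placed in the
variance of their input \cite{Silberberg}. Such multiplexing is useful only if
a receiver can take the messages apart, and a downstream circuit cannot be
assumed to know the equations of the population it listens to.

Hasegawa \cite{Hasegawa08} examined this question in his generalized rate-code
model \cite{Hasegawa07}. He applied three signals to the mean, fluctuation and
synchrony of the input, computed the response by the augmented moment method
(AMM), and recovered the signals approximately by independent component
analysis (ICA). He attributed part of the remaining error to the use of a
linear ICA program on a nonlinear dynamical system. This leaves open whether
statistical independence determines the signals in such a system at all.

For an invertible matrix the answer is Comon's theorem \cite{Comon}:
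independent outputs are rescaled sources, provided that at most one source is
Gaussian. The theorem has extensions to linear filters \cite{Yellin}, but it
fails for nonlinear maps of random vectors \cite{Pajunen}. Positive results in
nonlinear ICA use temporal structure with a smooth memoryless mixture
\cite{HM17,Schell,Wang}, or allow a finite memory under further conditions on
the sources \cite{Morioka,Chen}.

We show here that in continuous time the linearity in Comon's theorem can be
replaced by causality and continuity, for sources driven by L\'evy noises of
full support. The mixing system and its inverse are only required to be causal
and continuous in $L^p$. They may be nowhere differentiable and may remember
their whole past. The corresponding statement in discrete time is false. Since
no finite-dimensional state is assumed, the result applies to the exact moments
of the rate-code model, without the AMM closure.

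Section 2 describes the model and states two theorems. The general separation
theorem is proved in Sec.~3. In Sec.~4 we compare it with earlier results and
examine its assumptions, and Sec.~5 concludes. Two derivations are placed in
appendices.

\section{Formulation}

\subsection{Adopted model}

The rates of $N\ge2$ neurons obey, for $0\le t\le T$, the It\^o equations
\begin{align}
dr_i&=v_i\,dt+\alpha G(r_i)\,dV_i+\beta\,dV_i'
+\sqrt{\gamma_I(1-S_I)}\,dB_i+\sqrt{\gamma_IS_I}\,dB_0,\label{eq:model}\\
v_i&=F(r_i)+\frac{\alpha^2}{2}G(r_i)G'(r_i)
+H\Big(\frac wZ\sum_{j\ne i}r_j+\mu_I\Big),\qquad Z=N-1 .\notag
\end{align}
Here $V$, $V'$ and $B$ are independent vectors of standard Brownian motions,
with pair correlations $c_1$, $c_0$ and $0$. This is the model of
Ref.~\cite{Hasegawa08}, with the input fluctuation entering additively as it
does in the moment equations there. The input is
$s(t)=(\mu_I(t),\gamma_I(t),S_I(t))$. We assume the following.

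\medskip\noindent
{\bf (M)} $F$, $G$ and $GG'$ are globally Lipschitz, and $H'$ is bounded,
continuous and positive. The initial state is independent of the noises and
has a fixed law with finite second moment. The input is measurable, with values
in a product $I_1\times I_2\times I_3$ of bounded open intervals whose closure
lies in $\R\times(0,\infty)\times(0,1)$.
\medskip

For a given input, let $\langle\cdot\rangle$ denote the average over the initial
state and the noises in Eq.~(\ref{eq:model}). With $R=N^{-1}\sum_ir_i$, we put
\[
\mu=\langle R\rangle,\qquad
\gamma=\frac1N\sum_i\langle(r_i-\mu)^2\rangle,\qquad
\rho=\langle(R-\mu)^2\rangle .
\]
The synchrony is $S=(N\rho/\gamma-1)/Z$. We call
$\mathcal M(s)=(\dot\mu,\dot\gamma,\dot\rho)$ the {\it response}. Since the
initial law is fixed, it is equivalent to the time courses of $\mu$, $\gamma$
and $S$.

\subsection{Causal systems}

Let $E=L^p[0,T]$, where $1\le p<\infty$ or $p=0$. The space $L^0$ consists of
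all measurable signals, with convergence in measure. Let $\X=E^n$ with $n\ge2$,
and write $x|_t=x\one_{[0,t)}$ for the past of a signal.

A {\it causal homeomorphism} is a homeomorphism $\Psi$ between two sets of
signals such that, for all $t$,
\begin{equation}
x|_t=x'|_t\quad\Longleftrightarrow\quad\Psi(x)|_t=\Psi(x')|_t .
\label{eq:causal}
\end{equation}
It is {\it separated} if there is a permutation $\pi$ such that
$\Psi_{\pi(i)}(x)=\psi_i(x_i)$ for all $x$ and $i$. Each $\psi_i$ is then a
single-channel causal homeomorphism.

For $p\ge1$, examples include all systems $\dot z=f(z,x)$, $y=g(z,x)$ with a
fixed initial state in a Banach space, where $f$ and $g$ are Lipschitz and
$g(z,\cdot)$ has an inverse which is Lipschitz in $(z,y)$. For $p=0$, any
homeomorphism of $\R^n$ acting pointwise is an example. The class is closed
under composition and inversion.

\subsection{Source signals}

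Let $L=(L_1,\dots,L_n)$ consist of independent real L\'evy processes with
$L(0)=0$ and right-continuous paths. We denote by $\sigma_i^2$ the Brownian
variance of $L_i$ and by $\nu_i$ its L\'evy measure, so that $L_i$ is Gaussian
exactly when $\nu_i=0$. We assume the following.

\medskip\noindent
{\bf (S)} Each $L_i$ has full support, that is, it lies in every nonempty open
subset of $E$ with positive probability.
\medskip

This holds if $\sigma_i>0$, or if $L_i$ has arbitrarily small jumps of both
signs. In both cases, for any prescribed accuracy, an independent summand of
$L_i$ follows any given signal with positive probability. Thus (S) covers
Poisson spike trains with any amplitude distribution on a background of white
noise, as well as symmetric stable processes.

A source is a signal $s_i=\chi_i(L_i)$, where $\chi_i$ is an arbitrary causal
homeomorphism from $E$ onto a set of signals. For the neuronal model we take
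$n=3$ and $p=0$, and we let $\chi_i$ map onto the signals with values in $I_i$.
For example, $s_i$ may be a sigmoid function of the solution of
$dz=f(z)\,dt+dL_i$, with $f$ bounded and Lipschitz.

\subsection{Separation theorems}

\begin{theorem}\label{th:main}
Under {\rm(S)}, the following are equivalent.
\begin{enumerate}
\item[{\rm(i)}] At most one of $L_1,\dots,L_n$ is Gaussian.
\item[{\rm(ii)}] Every causal homeomorphism $\Psi$ of $\X$ onto itself for which
the processes $\Psi_1(L),\dots,\Psi_n(L)$ are independent is separated.
\end{enumerate}
\end{theorem}

In blind separation, $\Psi$ is the composition of the source filters, the
unknown mixing system and the decoder. Neither the order of the outputs nor a
filter on each can be determined, since they do not affect independence.

For the neuronal model, a {\it decoder} is any causal homeomorphism
$\mathcal D$ from the set of possible responses onto $E^3$.

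\begin{theorem}\label{th:pop}
Assume {\rm(M)} and {\rm(S)}, with $p=0$ and $s_i=\chi_i(L_i)$ as above. Then
$\mathcal M$ is a causal homeomorphism onto its range, and decoders with
independent outputs exist.

If at most one $L_i$ is Gaussian, the three outputs of every such decoder are,
in some order,
\[
\psi_1(\mu_I),\qquad\psi_2(\gamma_I),\qquad\psi_3(S_I),
\]
where the $\psi_i$ are single-channel causal homeomorphisms. If two $L_i$ are
Gaussian, some decoder with independent outputs is not of this form.
\end{theorem}

The assertion about $\mathcal M$ is proved in appendix B. It shows that
$\mathcal D\mapsto\mathcal D\circ\mathcal M\circ(\chi_1,\chi_2,\chi_3)$ is a
bijection from decoders onto causal homeomorphisms of $E^3$. The rest of
Theorem~\ref{th:pop} then follows from Theorem~\ref{th:main}.

\section{Independent Component Analysis}

If $L_1$ and $L_2$ are Gaussian, they are nondegenerate by (S). Removing their
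drifts, normalizing their variances and rotating the pair by $\pi/4$ gives
independent outputs. Hence (ii) implies (i).

From now on we assume (i), and fix a causal homeomorphism $\Psi$ for which
$\Psi(L)$ has independent components. The outputs need not have jumps or a
quadratic variation, so we work with their predictive distributions. We first
show that a step in one input changes the prediction of only one output
(Secs.~3.1--3.4). We then exclude cross talk through the memory (Sec.~3.5).

Put $L^*(\delta)=\sup_{\tau\le\delta}|L(\tau)|$, and let $e_i$ be the unit
vectors of $\R^n$. Four standard facts will be used.

\medskip\noindent
{\bf (F1)} The quantity $\limsup_{\delta\to0}\delta^{-1}P(L^*(\delta)>M)$ is
finite for $M>0$ and tends to $0$ as $M\to\infty$. This follows by applying
Doob's inequality after removing the jumps larger than $1$, which form a
compound Poisson process.

\noindent
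{\bf (F2)} If $\varphi$ is bounded and continuous and vanishes near $0$, then
$\delta^{-1}\mathbb E\varphi(L_i(\delta))\to\int\varphi\,d\nu_i$ as $\delta\to0$
\cite[Cor.~8.9]{Sato}.

\noindent
{\bf (F3)} For a standard Brownian vector $W$, the paths
$(W(\theta\delta))_{0\le\theta\le1}$ obey a large deviation principle in the
uniform norm, with speed $1/\delta$ and lower semicontinuous rate
$\frac12\int_0^1|\dot\zeta|^2d\theta$ (Schilder's theorem
\cite[Thm.~5.2.3]{DZ}).

\noindent
{\bf (F4)} No probability measure on $E$ or $\X$ is invariant under translation
by $z\ne0$. Otherwise a compact set $\mathcal K$ of measure above $1/2$ would
give $mz\in\mathcal K-\mathcal K$ for all integers $m$.

\subsection{Predictive distributions}

A {\it state} is a triple $\omega=(t,x,a)$ consisting of a time $t\in(0,T)$, a
past $x=x|_t\in\X$ and a level $a\in\R^n$. The states form a connected subset of
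$\R\times\X\times\R^n$. We write $\omega+b=(t,x,a+b)$ for the state after a step
$b$. The {\it continuation} of $\omega$ is the random signal
\[
X^\omega=x+[a+L(\cdot-t)]\one_{[t,T]} .
\]
After a time $\tau$ it reaches the state
$\omega_\tau=(t+\tau,X^\omega|_{t+\tau},a+L(\tau))$, which is right-continuous
in $\tau$.

Let $U_k(\omega)$ be the law of $\Psi_k(X^\omega)$, and let
$U=(U_1,\dots,U_n)$. Laws are compared in the Prokhorov metric $d$. For a fixed
output index $k$, we define the splice $x\star\tilde x$ of two signals by
\[
\Psi_k(x\star\tilde x)=\Psi_k(x),\qquad
\Psi_l(x\star\tilde x)=\Psi_l(\tilde x)\quad(l\ne k).
\]
This operation is continuous and causal.

\begin{lemma}\label{l:pred}
{\rm(a)} $U$ is continuous, and $y=\Psi(X^\omega)$ has independent components
for every state $\omega$. For $0<\tau<T-t$, $U_k(\omega_\tau)$ is almost surely
the conditional law of $y_k$ given $y_k|_{t+\tau}$.

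{\rm(b)} If the times of states $\omega^m$ converge in $(0,T)$ and $U(\omega^m)$
converges, then $\omega^m$ converges. In particular, $U$ is injective on the
states of a given time.

{\rm(c)} For states $\omega,\tilde\omega$ of the same time $t$ there is a unique
state $\omega\star\tilde\omega$ of time $t$ with
\[
U_k(\omega\star\tilde\omega)=U_k(\omega),\qquad
U_l(\omega\star\tilde\omega)=U_l(\tilde\omega)\quad(l\ne k).
\]
It depends continuously on the pair, and its past is $(x\star\tilde x)|_t$. The
splice of independent continuations of $\omega$ and $\tilde\omega$ has the law
of $X^{\omega\star\tilde\omega}$.
\end{lemma}

The proof is given in appendix A. A bounded signal supported on a short
interval is small in $\X$. Continuity of $U$ therefore gives, for fixed
$\omega$ and $M$,
\begin{equation}
d\big(U_k(\omega_\tau),U_k(\omega+L(\tau))\big)\to0\quad(\tau\to0),
\label{eq:uc}
\end{equation}
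uniformly over paths with $L^*(\tau)\le M$.

\subsection{Reset inputs}

We say that source $j$ is {\it mute for} output $k$ if
$U_k(\omega+ce_j)=U_k(\omega)$ for all states $\omega$ and all $c\in\R$.

Steps can be used to cancel the noise. Take a state $\omega=(t,x,a)$, a set $J$
of sources, and a continuous target $f:[t,T]\to\R^J$ with $f(t)=a_J$. Divide
$[t,T]$ into $q$ equal intervals at points $t=t_0<\dots<t_q=T$. Starting from
$X^0=X^\omega$, define
\begin{equation}
X^m=X^{m-1}+b^m\one_{[t_m,T]}\qquad(1\le m<q),
\label{eq:reset}
\end{equation}
where $b^m_j=f_j(t_m)-X_j^{m-1}(t_m)$ for $j\in J$, and $b^m_j=0$ otherwise.

Given the noise up to $t_m$, the signals $X^{m-1}$ and $X^m$ are distributed as
the continuations of $\omega^m$ and $\omega^m+b^m$, where $\omega^m$ is the
state of $X^{m-1}$ at $t_m$. As $q\to\infty$, the $J$ components of $X^{q-1}$ on
$[t,T]$ stay bounded and converge to $f$ at each continuity point of the noise.
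Hence they converge almost surely in $L^p$. The same construction applies to
$L$ itself, with $t=0$ and $a=0$.

\begin{lemma}\label{l:reset}
If all sources in $J$ are mute for $k$, then $\Psi_k(X^\omega)$ is independent
of $(L_j)_{j\in J}$. For each output, at least one source is not mute.
\end{lemma}

\begin{proof}
Since $U_k(\omega^m+b^m)=U_k(\omega^m)$, all the signals $\Psi_k(X^m)$ have the
law $U_k(\omega)$. Let $q\to\infty$. We find that replacing the $J$ components
of $X^\omega$ on $[t,T]$ by $f$ leaves the law of the $k$th output unchanged.
By density this holds for every $f$ in $L^p$. The components of $L$ are
independent, so the conditional law of $\Psi_k(X^\omega)$ given
$(L_j)_{j\in J}$ is constant.

If all sources were mute, $\Psi_k$ would be constant on the signals with past
$x$. But $\Psi$ maps these onto all signals with past $\Psi(x)|_t$.
\end{proof}

\subsection{Short-time properties}

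In this subsection $\omega$ and $\omega'$ are two states of the same time with
$U_k(\omega)=U_k(\omega')$. They may be equal. By Lemma~\ref{l:pred}(c), we have
$\omega\star\omega'=\omega'$, and the past of $(\omega+b)\star\omega'$ does not
depend on $b$. Hence
\begin{equation}
(\omega+b)\star\omega'=\omega'+K(b)
\label{eq:K}
\end{equation}
defines a continuous map $K:\R^n\to\R^n$ with $K(0)=0$.

\begin{lemma}\label{l:couple}
Two copies $L,L'$ of the noise can be coupled with the following properties.

{\rm(a)} For all $M,\epsilon>0$ there are events $\Gamma_\delta$, independent of
$L$, with $P(\Gamma_\delta)\to1$ as $\delta\to0$, such that for small $\delta$
\[
\sup_{\tau\le\delta}|L'(\tau)-K(L(\tau))|\le\epsilon
\quad\text{on }\Gamma_\delta\cap\{L^*(\delta)\le M\}.
\]

{\rm(b)} If $j$ is mute for $k$, then $L'_j$ is independent of $L$.
\end{lemma}

\begin{proof}
Draw independently $y_l$ with law $U_l(\omega)$ for all $l$, and $y'_l$ with law
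$U_l(\omega')$ for $l\ne k$. Set $y'_k=y_k$. By Lemma~\ref{l:pred}(a),
$\Psi^{-1}(y)$ and $\Psi^{-1}(y')$ are distributed as the continuations of
$\omega$ and $\omega'$. Let $L$ and $L'$ be their noises. The same lemma and
right-continuity show that, almost surely,
$U_k(\omega_\tau)=U_k(\omega'_\tau)$ for all $\tau$.

For $\kappa>0$, let $\Gamma_\delta$ be the event that
$d(U_l(\omega'_\tau),U_l(\omega'))\le\kappa$ for all $\tau\le\delta$ and
$l\ne k$. It is determined by $(y'_l)_{l\ne k}$, so it is independent of $L$.
Its probability tends to $1$ by right-continuity.

Suppose that (a) failed for every $\kappa$. There would be times $\tau_m\to0$
and a sequence of sample paths with $L^*(\tau_m)\le M$,
$U_l(\omega'_{\tau_m})\to U_l(\omega')$ for $l\ne k$, and
$|L'(\tau_m)-K(L(\tau_m))|>\epsilon$. Along a subsequence $L(\tau_m)\to b$.
Equations (\ref{eq:uc}) and (\ref{eq:K}) then give
$U(\omega'_{\tau_m})\to U(\omega'+K(b))$. By Lemma~\ref{l:pred}(b),
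$L'(\tau_m)\to K(b)$, a contradiction.

For (b), Lemma~\ref{l:reset} shows that $L'_j$ is independent of $y_k$. The pair
$(L'_j,y_k)$ is a function of $y'$, which is independent of $(y_l)_{l\ne k}$.
Thus $L'_j$ is independent of $y$, and so of $L$.
\end{proof}

Let $\Lambda_i$ be the closed subgroup of $\R$ generated by the support of
$\nu_i$. It is $\R$, a lattice $c\mathbb Z$, or $\{0\}$. Put
$C=\{i:\Lambda_i\ne\R\}$. For $i\in C$, the jump sizes of $L_i$ are bounded away
from $0$. Also $\sigma_i>0$, since otherwise $L_i$ minus its drift would take
values in $\Lambda_i$, contrary to (S).

\begin{lemma}\label{l:energy}
Let $i\in C$, $c\in\R$, and $\zeta(\theta)=K(\theta ce_i)$ for
$0\le\theta\le1$. Then $\zeta_j=0$ for every $j$ which is mute for $k$.
Moreover, the components $\zeta_j$ with $j\in C$ are absolutely continuous, and
\begin{equation}
\sum_{j\in C}\frac1{\sigma_j^2}\int_0^1\dot\zeta_j^2\,d\theta
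\le\frac{c^2}{\sigma_i^2}.
\label{eq:energy}
\end{equation}
\end{lemma}

\begin{proof}
Fix $\epsilon>0$, and let
\[
A_\delta=\Big\{\sup_{\theta\le1}|L(\theta\delta)-\theta ce_i|<\eta\Big\}.
\]
Everything in $L$ except the Brownian part of $L_i$ is independent of that
part, and stays small on $[0,\delta]$ with probability tending to $1$. Hence
(F3) gives, for each $\eta>0$,
\begin{equation}
\liminf_{\delta\to0}\delta\log P(A_\delta)\ge-\frac{c^2}{2\sigma_i^2}.
\label{eq:lower}
\end{equation}
The same bound holds for $A_\delta\cap\Gamma_\delta$, where we take $M=|c|+1$.
If $\eta$ and $\delta$ are small, Lemma~\ref{l:couple}(a) and the continuity of
$K$ give on this event
\begin{equation}
\sup_{\theta\le1}|L'(\theta\delta)-\zeta(\theta)|\le2\epsilon .
\label{eq:tube}
\end{equation}

Let $j$ be mute for $k$. The events $\Gamma_\delta$ and
$\{\sup_{\tau\le\delta}|L'_j(\tau)|\le\epsilon\}$ are each independent of
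$A_\delta$, and their probabilities tend to $1$. All three events therefore
occur together with positive probability. This gives $|\zeta_j|\le3\epsilon$,
and hence $\zeta_j=0$.

Since $\zeta$ is continuous, Eq.~(\ref{eq:tube}) excludes jumps of $L'$ larger
than $4\epsilon$. For small $\epsilon$, the components $L'_j$ with $j\in C$ then
have no jump on $[0,\delta]$. Their drifts are $O(\delta)$, so their Brownian
parts stay within $3\epsilon$ of $(\zeta_j)_{j\in C}$. Compare the upper bound
in (F3) for this closed tube with Eq.~(\ref{eq:lower}), and let $\epsilon\to0$.
Lower semicontinuity of the rate gives Eq.~(\ref{eq:energy}).
\end{proof}

\subsection{Response to step inputs}

We show that each source $i$ is mute for all outputs except one, which we call
$\pi(i)$.

\medskip\noindent
{\bf A. Sources with jumps}

Let $u\ne0$ belong to the support of $\nu_i$. We claim that, at every state
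$\omega$, the step $ue_i$ changes exactly one of $U_1,\dots,U_n$. It changes at
least one by Lemma~\ref{l:pred}(b).

Suppose that it changes both $U_k$ and $U_l$, $k\ne l$, by more than
$2\epsilon$. The events
\[
D_k=\{d(U_k(\omega_\delta),U_k(\omega))>\epsilon\},\qquad
D_l=\{d(U_l(\omega_\delta),U_l(\omega))>\epsilon\}
\]
are independent by Lemma~\ref{l:pred}(a). By Eq.~(\ref{eq:uc}), for small
$\delta$ each requires $L^*(\delta)$ to exceed a positive constant. Thus (F1)
gives $P(D_k\cap D_l)=O(\delta^2)$. On the other hand, for small $\eta$ and
$\delta$, both events occur when $|L(\delta)-ue_i|<\eta$ and
$L^*(\delta)\le M$. For large $M$, this has probability at least a positive
constant times $\delta$, by (F1) and (F2). The contradiction proves the claim.

The sets $\{\omega:U_k(\omega+ue_i)\ne U_k(\omega)\}$, $k=1,\dots,n$, are
therefore disjoint, open, and cover the connected space of states. Hence the
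output which is changed does not depend on $\omega$.

Nor does it depend on $u$. If two jump sizes changed different outputs, every
map $c\mapsto U_l(\omega+ce_i)$ would be periodic. Then $U(\omega+ce_i)$ would
converge along some sequence $c\to\infty$, contrary to Lemma~\ref{l:pred}(b).

This defines $\pi(i)$ for every non-Gaussian source. For $l\ne\pi(i)$, $U_l$ is
invariant under steps in $\Lambda_ie_i$. If $\Lambda_i=\R$, then $i$ is mute for
all $l\ne\pi(i)$.

\medskip\noindent
{\bf B. Sources with jumps on a lattice}

Let $\Lambda_i=c\mathbb Z$ with $c>0$. Apply Lemma~\ref{l:energy} with
$k=\pi(i)$ and $\omega'=\omega$. The step $ce_i$ changes no $U_l$ with $l\ne k$,
so $\zeta(1)=ce_i$. Equation (\ref{eq:energy}) and the equality case of the
Cauchy--Schwarz inequality force $\zeta_j(\theta)=\theta c\,\delta_{ij}$ for
$j\in C$. Sources $j\notin C$ with $\pi(j)\ne k$ are mute for $k$ by part A, so
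$\zeta_j=0$ for them.

Thus $\zeta(\theta)$ differs from $\theta ce_i$ only in coordinates $j\notin C$
with $\pi(j)=k$. These sources are mute for every $l\ne k$. By
Eq.~(\ref{eq:K}),
\[
U_l(\omega+\theta ce_i)=U_l(\omega+\zeta(\theta))=U_l(\omega)\qquad(l\ne k).
\]
As $\omega$ and $\theta$ are arbitrary, $i$ is mute for all $l\ne\pi(i)$.

\medskip\noindent
{\bf C. The Gaussian source}

Suppose that source $n$ is Gaussian. By (i) the others are not, so we may choose
an output $k$ outside $\pi(\{1,\dots,n-1\})$. Then $U_k(t,x,a)$ depends on $a$
only through $a_n$. Put $U_{-k}=(U_l)_{l\ne k}$.

Fix $(t,x)$ for which $U_k(t,x,\cdot)$ is not constant. For any
$\omega=(t,x,a)$, choose $c$ with $U_k(\omega+ce_n)\ne U_k(\omega)$, and apply
Lemma~\ref{l:energy} with $\omega'=\omega$ and $i=n$. The path $\zeta$ moves
only in its $n$th coordinate, and $\zeta(1)\ne0$. Along it, $U_{-k}$ keeps the
value $U_{-k}(\omega)$. Hence, on each line parallel to $e_n$, every value of
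$U_{-k}(t,x,\cdot)$ is taken on an interval of positive length. Its range on
the line is thus countable. Being also connected, the range is one point.

It follows that the set of $(t,x)$ where $U_k$ depends on $a_n$ is disjoint from
the set where $U_{-k}$ does. Both sets are open, and by Lemma~\ref{l:pred}(b)
they cover all pairs $(t,x)$. The first is nonempty by Lemma~\ref{l:reset}, so
by connectedness the second is empty. We put $\pi(n)=k$.

\medskip
With or without a Gaussian source, Lemma~\ref{l:reset} shows that $\pi$ is onto.
We renumber the outputs so that $\pi$ is the identity. Together with
Lemma~\ref{l:pred}(b), this gives
\begin{equation}
U_k(t,x,a)=U_k(t,x,a')\quad\Longleftrightarrow\quad a_k=a'_k .
\label{eq:diag}
\end{equation}

\subsection{Cross talk through the memory}

By Lemma~\ref{l:reset}, the $k$th output of a continuation is statistically
independent of the other sources. This is weaker than separation, because the
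other sources might act as a key which scrambles source $k$ without changing
the law of the output. We now exclude this.

\begin{lemma}\label{l:shift}
If $\omega,\omega'$ have the same time and $U_k(\omega)=U_k(\omega')$, then
$U_k(\omega+b)=U_k(\omega'+b)$ for all $b\in\R^n$.
\end{lemma}

\begin{proof}
By Eqs.~(\ref{eq:K}) and (\ref{eq:diag}), $K(b)=g(b_k)e_k$, where the continuous
function $g$ is characterized by
\[
U_k(\omega+ue_k)=U_k(\omega'+g(u)e_k),\qquad g(0)=0 .
\]
Exchanging $\omega$ and $\omega'$ gives the inverse of $g$. We must show that
$g(u)=u$.

First, $g$ is increasing. Join $\omega$ to $\omega'$ by a segment of states
$\omega^\theta$, $0\le\theta\le1$. The $k$th level of
$(\omega+ue_k)\star\omega^\theta$ is continuous in $(u,\theta)$, and is
injective in $u$ by Eq.~(\ref{eq:diag}). It increases with $u$ at $\theta=0$,
and hence also at $\theta=1$.

If $k\in C$, Eq.~(\ref{eq:energy}) with $i=k$ gives $|g(c)|\le|c|$ for all $c$.
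The same holds for $g^{-1}$, so $g(c)=c$.

Let $k\notin C$, $u>0$ and $0<\epsilon<g(u)$. Lemma~\ref{l:couple}(a) gives
\[
P\big(L'_k(\delta)\ge g(u)-\epsilon\big)\ge
P(\Gamma_\delta)\big[P(L_k(\delta)>u)-P(L^*(\delta)>M)\big].
\]
Divide by $\delta$, and let $\delta\to0$, $M\to\infty$ and $\epsilon\to0$ in this
order. By (F1) and (F2), $\nu_k([g(u),\infty))\ge\nu_k((u,\infty))$. Taking
limits from the left in $u$, and repeating the argument for $g^{-1}$, we get
\[
\nu_k([g(u),\infty))=\nu_k([u,\infty))\qquad(u>0).
\]
Thus the open interval between $u$ and $g(u)$ always has $\nu_k$-measure zero.
If $g(u)\ne u$, then $u$ lies inside such an interval for a nearby starting
point, so $u$ is outside the support of $\nu_k$. Negative $u$ are treated in the
same way. Hence $g(u)=u$ on the support of $\nu_k$.

Applying this to the pair $\omega+ce_k$, $\omega'+g(c)e_k$ gives
$g(c+u)=g(c)+u$ for all $c\in\R$ and all $u$ in the support. The identity
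extends to $u\in\Lambda_k=\R$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{th:main}]
Fix $k$ and continuous paths $f,\tilde f:[0,T]\to\R^n$ starting at $0$. Take
independent copies $L,\tilde L$ of the noise, and reset all their components
towards $f$ and $\tilde f$ as in Eq.~(\ref{eq:reset}). This gives signals
$X^m,\tilde X^m$, states $\omega^m,\tilde\omega^m$ and steps $b^m,\tilde b^m$.
Put $Y^m=X^m\star\tilde X^m$. By causality, $Y^{q-1}=Y^m$ on $[0,t_{m+1})$. The
signal $Y^0$ has the law of $L$, because $\Psi(L)$ has independent components.

Let $\mathcal H_m$ be generated by both noises up to $t_m$. By
Lemma~\ref{l:pred}(c), given $\mathcal H_m$, the signals $Y^{m-1}$ and $Y^m$ are
distributed as the continuations of
\[
\omega^m\star\tilde\omega^m\qquad\text{and}\qquad
(\omega^m+b^m)\star(\tilde\omega^m+\tilde b^m).
\]
These two states have the same past, so they differ by a step $\hat b^m$.
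Lemma~\ref{l:shift} and Eq.~(\ref{eq:diag}) give $\hat b^m_k=b^m_k$.

The increments of $Y^m$ on $[t_m,t_{m+1})$ have the law of those of $L$. They are
independent of $\mathcal H_m$ and measurable with respect to
$\mathcal H_{m+1}$. Joining them therefore gives a copy $L'$ of the noise. Since
a L\'evy process almost surely has no jump at a fixed time,
\[
X^{q-1}=L+\sum_mb^m\one_{[t_m,T]},\qquad
Y^{q-1}=L'+\sum_m\hat b^m\one_{[t_m,T]} .
\]
The steps cancel in the $k$th component:
\begin{equation}
L'_k=L_k+Y^{q-1}_k-X^{q-1}_k .
\label{eq:cancel}
\end{equation}

As $q\to\infty$, we have $X^{q-1}\to f$ and $Y^{q-1}\to f\star\tilde f$ almost
surely. The left side of Eq.~(\ref{eq:cancel}) has the law of $L_k$ for every
$q$. Hence this law is invariant under translation by
$(f\star\tilde f)_k-f_k$, and (F4) gives $(f\star\tilde f)_k=f_k$.

By density the identity holds for all $f,\tilde f\in\X$. It says that the $k$th
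component of $\Psi^{-1}(y)$ depends only on $y_k$. As $k$ is arbitrary,
$\Psi^{-1}$ is separated, and so is $\Psi$.
\end{proof}

\section{Discussion}

\subsection{A comparison with previous studies}

The closest identifiability results known to us concern the following
situations:

\noindent
(1) linear mixing, with or without memory \cite{Comon,Yellin};

\noindent
(2) smooth memoryless mixing of temporally dependent sources \cite{HM17}, also
in continuous time \cite{Schell}, or of diffusions observed in two environments
\cite{Wang};

\noindent
(3) real analytic memoryless mixing of sources whose densities have kinks
\cite{Manring};

\noindent
(4) smooth autoregressions of finite order, whose innovations are modulated by
an observed or hidden auxiliary variable \cite{Morioka}; and

\noindent
(5) smooth mixing over a finite window, under a rank condition on derivatives
of the transition densities of the sources \cite{Chen}.

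\noindent
Theorem~\ref{th:main} requires neither smoothness nor a limit on the memory, and
it applies even when the sources have independent increments. The results
(2)--(5) treat other classes of sources, and typically identify them up to
pointwise functions instead of filters. They are therefore not special cases of
ours.

Several ideas in the proof have earlier origins. That changes in one source at a
time reveal the coordinates underlies work on memoryless disentanglement
\cite{Locatello,Klindt}. The process $U_k(\omega_\tau)$ is a version of Knight's
prediction process \cite{Knight}, and a step at the end of a path is Dupire's
vertical perturbation \cite{Dupire}. The recovery of distances from short-time
probabilities, as in Lemma~\ref{l:energy}, goes back to Varadhan
\cite{Varadhan}.

\subsection{Role of the assumptions}

None of the following four assumptions can simply be omitted.

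\medskip\noindent
{\bf A. Continuous time.} Take random walks whose increments have positive
continuous densities. Transform each vector of increments, componentwise, to a
standard Gaussian vector, and rotate it, in the manner of Ref.~\cite{Pajunen}.
This is a causal homeomorphism of finite sequences with independent, mixed
outputs.

\medskip\noindent
{\bf B. Continuity.} If $L_1$ and $L_2$ have the same law, exchanging their
increments after time $T/2$ is causal and invertible, and preserves the joint
law. It uses the value of the path at one instant, and is not continuous in
$L^p$.

\medskip\noindent
{\bf C. Causality.} Let $p=2$ and let $L_2$ be a Brownian motion. Rotate the
first two normalized Karhunen--Lo\`eve coefficients of $x_2$ by the angle
$\int_0^Tx_1\,dt$. This homeomorphism preserves the law of $(L_1,L_2)$ and is
not separated.

\medskip\noindent
{\bf D. Full support.} Let $L_1=P_1+\sqrt2P_2$ and $L_2=P_3$, with independent
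Poisson processes $P_j$. The values of $(L_1,L_2)$ form a closed discrete subset
of the plane, and any permutation of such a set extends to a homeomorphism of
the plane. For $p=0$, one such map gives the independent outputs
$P_3+\sqrt2P_2$ and $P_1$.

\medskip
The conclusion does persist in the limit of approximations. Suppose that random
signals $L^m$, which may be smooth or sampled, converge in law to $L$. Let
measurable maps $\Psi^m$ satisfy $\Psi^m(x^m)\to\Psi(x)$ whenever $x^m\to x$,
where $\Psi$ is a causal homeomorphism of $\X$. If the Prokhorov distance
between the law of $\Psi^m(L^m)$ and the product of its marginals tends to $0$,
then $\Psi(L)$ has independent components, by the extended continuous mapping
theorem. Under (S) and (i), $\Psi$ is therefore separated.

\section{Conclusion}

For L\'evy-driven sources of full support, we have proved that the condition of
at most one Gaussian noise is necessary and sufficient for blind separation
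under all causal homeomorphisms. For the rate-code model satisfying (M), this
gives a precise form to Hasegawa's proposal. Mean, fluctuation and synchrony
carry three signals, and under that condition independence alone certifies that
a decoder has separated them. The test makes no use of $F$, $G$, $H$, the
coupling or the noise strengths.

These are identifiability results for exact moments and exact laws. They give
neither an algorithm nor a rate of convergence. They also do not cover the
deterministic test signals or the rectified gain used in the simulations of
Ref.~\cite{Hasegawa08}. A quantitative bound on the cross talk in terms of the
remaining dependence is a natural next problem.

\bigskip\noindent
{\large\bf Appendix A: Proof of Lemma~\ref{l:pred}}
\medskip

We first show that $\Omega_t=(t,L|_t,L(t))$ has full support among the states
of time $t$. Given $(t,x,a)$ and $\epsilon>0$, take a small $\eta>0$ with
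$P(L^*(\eta)<\epsilon)>0$. Let $z$ equal $x$ before $t-\eta$ and $a$ afterwards.
By (S), $L$ is as close to $z$ in $\X$ as we wish with positive probability.
Such closeness forces $|L(t')-a|<\epsilon$ at some rational $t'\in(t-\eta,t)$.
Hence, for one fixed $t'$, the event that $L|_{t'}$ is close to $z|_{t'}$ and
$|L(t')-a|<\epsilon$ has positive probability. Independently of this event, $L$
moves by less than $\epsilon$ on $[t',t]$ with positive probability. Then
$\Omega_t$ is near $(t,x,a)$, provided that $\epsilon$ and $\eta$ are small.

(a) The signal $X^\omega$ is continuous in $\omega$ for each noise path, so $U$
is continuous. By Eq.~(\ref{eq:causal}), $L|_t$ and $\Psi(L)|_t$ are continuous
functions of each other. They also determine $L(t)$, which equals $L(t-)$
almost surely. Given them, $L$ is distributed as the continuation of
$\Omega_t$.

Since the components of $\Psi(L)$ are independent, their joint conditional law
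is the product of their conditional laws given their own pasts. Thus the law of
$\Psi(X^\omega)$ equals $\bigotimes_kU_k(\omega)$ at $\omega=\Omega_t$ almost
surely, and the random measures $U_k(\Omega_t)$ are independent. Full support
and continuity extend the product formula to every state. Repeating the
conditioning argument for $X^\omega$ at time $t+\tau$ gives the last assertion
of (a).

(b) Let $\omega^m=(t_m,x^m,a^m)$ with $t_m\to t$. By (a) and the continuity of
$\Psi^{-1}$, the laws of $X^{\omega^m}=z^m+\xi^m$ converge, where
\[
z^m=x^m+a^m\one_{[t_m,T]},\qquad \xi^m=L(\cdot-t_m)\one_{[t_m,T]} .
\]
The signals $\xi^m$ converge almost surely to some $\xi$. By tightness there is
a compact set $\mathcal K$ which contains each of $z^m+\xi^m$ and $\xi^m$ with
probability above $1/2$. Hence $z^m\in\mathcal K-\mathcal K$. For two limit
points $z$ and $z'$, the signals $z+\xi$ and $z'+\xi$ have the same law, so
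$z=z'$ by (F4). Thus $z^m$ converges. Since $t<T$, both $a^m$ and $x^m$
converge.

(c) By (b), the image under $U$ of the states of time $t$ is closed. It
therefore equals the support of the law of $U(\Omega_t)$. This support is a
product set, because the $U_k(\Omega_t)$ are independent. Hence
$\omega\star\tilde\omega$ exists, and (b) gives uniqueness and continuity. The
law of the splice follows from the product formula in (a), and its past from
causality. \qed

\bigskip\noindent
{\large\bf Appendix B: Invertibility of the response}
\renewcommand{\theequation}{B\arabic{equation}}
\setcounter{equation}{0}
\medskip

Below, $A$ denotes constants which do not depend on the input or on $t\le T$.
Under (M), Eq.~(\ref{eq:model}) has a unique strong solution, and
$\langle|r(t)|^2\rangle\le A$. It\^o's formula gives, for almost every $t$,
\begin{align}
\dot\mu&=\frac1N\sum_i\langle v_i\rangle,\label{eq:m1}\\
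\dot\gamma&=\frac1N\sum_i\langle2(r_i-\mu)v_i+\alpha^2G(r_i)^2\rangle
+\beta^2+\gamma_I,\label{eq:m2}\\
\dot\rho&=\frac2N\sum_i\langle(R-\mu)v_i\rangle
+\frac{\alpha^2}{N^2}\sum_{i,j}[\delta_{ij}+c_1(1-\delta_{ij})]
\langle G(r_i)G(r_j)\rangle\notag\\
&\qquad+\frac{\beta^2(1+Zc_0)+\gamma_I(1+ZS_I)}{N}.\label{eq:m3}
\end{align}
We write these as $x(t)=\Phi(p_t,s(t))$, where $x=\mathcal M(s)$ and $p_t$ is the
law of $r(t)$. For input values $s,\tilde s$ in the box,
\begin{equation}
A^{-1}|s-\tilde s|\le|\Phi(p_t,s)-\Phi(p_t,\tilde s)|\le A|s-\tilde s| .
\label{eq:bilip}
\end{equation}
The upper bound follows from the Lipschitz assumptions. For the lower bound,
Chebyshev's inequality confines $r(t)$ to a fixed ball with probability at least
$1/2$. On that event the arguments of $H$ lie in a fixed compact interval, where
$H'$ is bounded below. Hence Eq.~(\ref{eq:m1}) controls the difference in
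$\mu_I$. Equation (\ref{eq:m2}) then controls the difference in $\gamma_I$.
Equation (\ref{eq:m3}) controls that in $S_I$, since $Z\gamma_I$ is bounded away
from $0$.

Now drive Eq.~(\ref{eq:model}) by two input signals $s,\tilde s$, with the same
initial state and noises. The square roots in Eq.~(\ref{eq:model}) are Lipschitz
on the box, so the It\^o isometry and Gronwall's inequality give
\[
\langle|r(t)-\tilde r(t)|^2\rangle\le A\Delta(t),\qquad
\Delta(t)=\int_0^t|s-\tilde s|^2dt' .
\]
The averages in Eqs.~(\ref{eq:m1})--(\ref{eq:m3}) involve products of at most two
Lipschitz functions of $r$. By the Cauchy--Schwarz inequality, replacing $p_t$ by
$\tilde p_t$ changes $\Phi$ by at most $A\Delta(t)^{1/2}$. With
Eq.~(\ref{eq:bilip}), we obtain for almost every $t$
\[
|x-\tilde x|^2\le A(|s-\tilde s|^2+\Delta),\qquad
|s-\tilde s|^2\le A(|x-\tilde x|^2+\Delta).
\]
Integrating the first inequality and applying Gronwall's inequality to the
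second yields
\begin{equation}
A^{-1}\int_0^t|s-\tilde s|^2dt'\le\int_0^t|x-\tilde x|^2dt'
\le A\int_0^t|s-\tilde s|^2dt'\qquad(0\le t\le T).
\end{equation}
Inputs and responses are uniformly bounded, so for them convergence in $L^2$ and
convergence in measure agree. Thus $\mathcal M$ is a causal homeomorphism onto
its range. \qed

\end{document}
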